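# Sharp Limits on the Efficiency of Proximity Catch Digraphs in Testing Spatial Segregation and Association

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceyhan (2010) compared the Pitman efficiencies of one-sided relative density tests for two families of planar proximity catch digraphs. For the same alternatives and a fixed set of reference points, we determine how much can be gained by using other geometry invariant proximity maps. Call a map *monotone* if its regions cannot shrink when the sides of the triangle are translated outward. When the Delaunay triangles do not all have the same area, we find the exact frontier of efficiencies against segregation and association over all monotone maps. An explicit hybrid of the two families approaches every point of it, and the corresponding power bounds hold even if the map changes with the sample size. Among maps with a convex arc relation, central similarity maps with vanishing expansion parameter are optimal against association. In one triangle, the efficiency of monotone maps is unbounded. There we show that normally calibrated lower-tail tests, based on monotone maps with convex regions, detect association down to the scale $n^{-9/32}$ and no further.

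## 1 Introduction

A proximity catch digraph (PCD) has an arc from one observation to another whenever the second lies in a region attached to the first. The construction goes back to the class cover catch digraphs of Priebe et al. (2001). In spatial testing, the regions are formed inside the Delaunay triangles of a reference class. A large proportion of arcs is evidence of segregation from that class, and a small proportion is evidence of association.

Ceyhan et al. (2006) developed this test for proportional-edge regions, and Ceyhan et al. (2007) did so for central similarity regions. Ceyhan (2009a) proposed general design properties for proximity maps, and Ceyhan (2009b) studied the AND- and OR-underlying graphs. The closest work to ours is Ceyhan (2010, 2014), which compares the Pitman asymptotic efficiencies (PAEs) of the two families over their expansion parameters. Large parameters are favored against segregation and small ones against association. Detection thresholds for other geometric graph tests appear in Bhattacharya (2020) and Ebner et al. (2020).

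These PCD results concern particular maps, and we know of no earlier efficiency bound over a general class of them. In this article we optimize over the map itself. Our main assumption, monotonicity, is a precise version of the usual requirement that regions grow as the reference points recede. The reference points enter through one number $K\ge1$, which equals one exactly when all triangles have equal area. We prove the following for the one-sided tests and the alternatives of Ceyhan (2010).

- For $K>1$, no geometry invariant map has PAE above $64/(K-1)$ against segregation. For monotone maps we find the whole trade-off between the two PAEs, together with extremal maps (Theorem 4.1). The trade-off also governs limiting power when the map depends on $n$ (Theorem 5.2).
- For $K\ge1$, the supremum of the association PAE over maps with a convex arc relation is $72000/(12K-5)$. This is the small-parameter limit for central similarity maps (Theorem 4.3).
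- In one triangle, the best standardized shift under association of size $\varepsilon$, over monotone maps with convex regions, has order $\varepsilon^{16/9}$ (Theorem 5.3). For a fixed map it is $O(\varepsilon^2)$. The detection scale of the normally calibrated test can therefore be improved from $n^{-1/4}$ to $n^{-9/32}$, but not beyond.

We define the maps in Section 2 and the alternatives in Section 3. Section 4 treats Pitman efficiency and Section 5 treats power. We return to Ceyhan's ten-point configuration in Section 6 and discuss the results in Section 7. One calculation is deferred to the Appendix.

## 2 Proximity Maps and the Associated PCDs

### 2.1 Relative Density

Fix the reference points, and let $w_1,\dots,w_J$ be the fractions of their convex hull occupied by the Delaunay triangles. Put
$$W=\sum_j w_j^2,\qquad K=W^{-2}\sum_j w_j^3 .$$
By Cauchy–Schwarz, $K\ge1$, with equality exactly when the $w_j$ are equal. Under the null hypothesis $H_o$, the observations $X_1,\dots,X_n$ are iid uniform on the hull.

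Barycentric coordinates identify each triangle with $T=\{x\in[0,1]^3:\sum x_i=1\}$, whose center of mass is $M=(1/3,1/3,1/3)$. We write $|\cdot|$ for area normalized by $|T|=1$, and also for the product measure. The Euclidean norm is $\|\cdot\|$. Expectations of functions on $T$ refer to the uniform law. Set
$$t(x)=3\min_i x_i,\qquad \xi(x)=1-t(x).$$
A uniform point can be written $M+\xi(z-M)$, where $z\in\partial T$ is independent of $\xi$, and $\xi$ has density $2s$ on $[0,1]$. In particular, $\mathbf Et^2=1/6$ and $\mathbf Et^4=1/15$. The positive constants $c,C$ never depend on the map, on $n$, or on $\varepsilon$.

A *geometry invariant proximity map*, or simply a *map*, is given by a Borel relation $\mathcal A\subseteq T\times T$ that contains the diagonal and is invariant under simultaneous permutations of the coordinates. Define
$$N(x)=\{y:(x,y)\in\mathcal A\},\qquad \Gamma(x)=\{y:(y,x)\in\mathcal A\},\qquad g(x)=|N(x)|+|\Gamma(x)|.$$
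We assume that the arc probability $\mu=|\mathcal A|=\mathbf Eg/2$ is positive.

The PCD has an arc from $X_i$ to $X_k$ when they lie in the same triangle and $X_k\in N(X_i)$. Let $h_{ik}\in\{0,1,2\}$ count the arcs between them. The relative density is
$$\rho_n=\frac1{n(n-1)}\sum_{i<k}h_{ik}.$$
Under $H_o$, we have $\mathbf E[h_{12}\mid X_1]=w_jg(X_1)$ in triangle $j$. Hence $\mathbf E\rho_n=W\mu$ and $\mathbf{Cov}[h_{12},h_{13}]=W^2V$, where
$$V=K\,\mathbf Eg^2-(\mathbf Eg)^2\ge(K-1)(\mathbf Eg)^2. \tag{1}$$
The Hoeffding decomposition gives $\mathbf{Var}[h_{12}]\ge 2W^2V$ and
$$\sigma_n^2:=\mathbf{Var}[\rho_n]=\frac{\mathbf{Var}[h_{12}]}{2n(n-1)}+\frac{n-2}{n(n-1)}W^2V\ \ge\ \frac{W^2V}{n}. \tag{2}$$

### 2.2 Monotone and Jointly Convex Maps

A map is *monotone* if, for all $z\in T$ and $0<\lambda\le1$,
$$(x,y)\in\mathcal A\ \Longrightarrow\ \bigl(\lambda x+(1-\lambda)z,\ \lambda y+(1-\lambda)z\bigr)\in\mathcal A. \tag{3}$$
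Equivalently, an arc formed relative to the smaller triangle $\lambda T+(1-\lambda)z$ remains an arc relative to $T$.

A map has *convex regions* if every $N(x)$ is convex. It is *jointly convex* if $\mathcal A$ is convex. Since $\mathcal A$ contains the diagonal, a jointly convex map is monotone and has convex regions.

The central similarity map with parameter $\tau$ is
$$N_{CS}(x,\tau)=\{y\in T:\ x_i-y_i\le\tau t(x)/3\text{ for all }i\}.$$
It is jointly convex for every $\tau>0$, because $t$ is concave.

The proportional-edge region $N_{PE}(x,r)$ is defined by $1-y_i\le r(1-x_i)$, where $x_i$ is the largest coordinate of $x$. Ties do not affect $g$ or the law of $\rho_n$. If $r\ge2$, the same inequality holds automatically for the other two coordinates, since they are at most $1/2$. Thus this map is jointly convex for $r\ge2$. Its AND- and OR-underlying graphs are then monotone, because (3) is preserved by reversal, intersection and union.

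**Lemma 2.1.** *Let the map be monotone.*

*(i) If $x,x'\in T$, $0<\lambda\le1$, and $x'\ge\lambda x$ coordinatewise, then $\lambda(N(x)-x)\subseteq N(x')-x'$. The same holds for $\Gamma$.*

*(ii) For every $x\in T$,*
$$g(x)\ge t(x)^2g(M). \tag{4}$$
*Moreover, $g(x)\le108\mu$ and $|g(x)-g(M)|\le C\mu\|x-M\|$.*

**Proof:** For (i), write $x'=\lambda x+(1-\lambda)z$ with $z\in T$ and apply (3). Since $x\ge t(x)M$ and $M\ge x/(3\max_i x_i)$, part (i) gives
$$t(x)^2g(M)\le g(x)\le(3\max_i x_i)^2g(M).$$
Integrating the first inequality gives $g(M)\le12\mu$. The remaining claims follow from the two inequalities. ∎

### 2.3 A Hybrid Family

Let $f:T\to[0,1]$ be continuous and symmetric in the coordinates, with $f(M)=1$. For $0<\tau\le1/2$, define $y\in N_{f,\tau}(x)$ by the three conditions
$$x_i-y_i\le\tau f(x)/3\ \text{ for all }i,\qquad y\in N_{PE}(x,2),\qquad x\in N_{PE}(y,2). \tag{5}$$
The first condition says that $y\in x+\tau f(x)(T-M)$. The other two are the AND construction of Ceyhan (2009b). They force the degrees to vanish near the vertices.

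All these maps have convex regions, and they are jointly convex if $f$ is concave. Our main choice is
$$f_a=\max(t,a),\qquad 0\le a\le1,$$
which puts a floor under the size of the central similarity region. The resulting map is monotone, because $f_a(\lambda x+(1-\lambda)z)\ge\lambda f_a(x)$.

For $a=0$, the first condition implies $|y_i-x_i|\le\tau(1-x_i)$, and hence implies the other two. So $N_{f_0,\tau}=N_{CS}(\cdot,\tau)$.

**Lemma 2.2.** *For $N_{f,\tau}$, we have $g\le2\tau^2$ and $g(x)\le8(1-\max_ix_i)^2$. If $t(x)\ge4\tau$, then $g(x)/(2\tau^2)$ lies between the minimum and maximum of $f^2$ on*
$$B_x=\{y\in T:\max_i|y_i-x_i|\le2\tau/3\}.$$

**Proof:** The sets $N(x)-x$ and $x-\Gamma(x)$ lie in $\tau(T-M)$, which gives the first bound. For every $i$, both $N(x)$ and $\Gamma(x)$ lie in $\{y:1-y_i\le2(1-x_i)\}$, which gives the second.

If $t(x)\ge4\tau$, then $x\pm\tau(T-M)\subseteq B_x$, and the last two conditions in (5) hold for all $y\in B_x$. Thus $N(x)-x$ and $x-\Gamma(x)$ both lie between $\tau(\min_{B_x}f)(T-M)$ and $\tau(\max_{B_x}f)(T-M)$. ∎

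## 3 Alternative Patterns and Standardized Shifts

Under the alternatives of Ceyhan (2010), triangle $j$ keeps probability $w_j$, and the barycentric coordinates are uniform on $T\setminus R$. Write $p=|R|$, and assume throughout that $\varepsilon\le\sqrt3/30$.

- Under segregation $H^S_\varepsilon$, the removed set is $R^S=\{\max_ix_i\ge1-2\varepsilon/\sqrt3\}$, and $p=4\varepsilon^2$.
- Under association $H^A_\varepsilon$, it is $R^A=\{\max_ix_i\le1/3+2\varepsilon/\sqrt3\}$, and $p=12\varepsilon^2$. Equivalently, $R^A=M-\sqrt p\,(T-M)$. On this set, $t\ge1-2\sqrt p>1/2$.

The mean of $\rho_n$ becomes $W\mu_R$, where $\mu_R=|\mathcal A\cap(T\setminus R)^2|/(1-p)^2$. Let $\bar g_R$ be the average of $g$ over $R$. Inclusion–exclusion gives
$$(1-p)^2(\mu_R-\mu)=p(\mathbf Eg-\bar g_R)+|\mathcal A\cap R^2|-p^2\mu. \tag{6}$$

For maps with $V>0$, define the standardized shifts
$$\delta^S(\varepsilon)=\frac{(\mu_{R^S}-\mu)_+}{\sqrt V},\qquad \delta^A(\varepsilon)=\frac{(\mu-\mu_{R^A})_+}{\sqrt V}.$$
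For either alternative, put
$$\mathrm{PAE}=\limsup_{\varepsilon\to0}4\delta(\varepsilon)^2/\varepsilon^4 .$$
For the two classical families, this is Ceyhan's PAE: the squared second derivative of the mean, divided by the asymptotic variance. Equation (6) shows that, if $g$ is continuous at $M$,
$$\mathrm{PAE}^A=576\,(g(M)-\mathbf Eg)_+^2/V. \tag{7}$$

**Lemma 3.1.** *Every map with $V>0$ satisfies the first of the following inequalities. If it is monotone, it also satisfies the second:*
$$\delta^S\le\frac{p}{(1-p)^2}\frac{\mathbf Eg}{\sqrt V},\qquad \delta^A\le\frac{p}{(1-p)^2}\frac{(\bar g_{R^A}-\mathbf Eg)_+}{\sqrt V}.$$
*In particular, $\mathrm{PAE}^S\le64(\mathbf Eg)^2/V$.*

**Proof:** The first inequality follows from $(1-p)^2\mu_R\le\mu$. For the second, it suffices by (6) to show that $|\mathcal A\cap(R^A)^2|\ge p^2\mu$.

Put $\lambda=\sqrt p\le1/5$ and consider the affine map
$$(x,y)\mapsto\bigl(M-\lambda(y-M),\ M-\lambda(x-M)\bigr).$$
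It sends $T^2$ onto $(R^A)^2$ and multiplies measure by $p^2$. The image of $(x,y)$ has the form in (3), with
$$(1-\lambda)z=(1+\lambda)M-\lambda(x+y).$$
The coordinates on the right are at least $(1-5\lambda)/3\ge0$, so $z\in T$. Hence arcs are sent to arcs. ∎

For $f$ as in Section 2.3, define
$$S[f]=\frac{64(\mathbf Ef^2)^2}{K\mathbf Ef^4-(\mathbf Ef^2)^2},\qquad A[f]=\frac{576(1-\mathbf Ef^2)^2}{K\mathbf Ef^4-(\mathbf Ef^2)^2}.$$

**Lemma 3.2.** *Fix $f$ with $K\mathbf Ef^4>(\mathbf Ef^2)^2$. For $N_{f,\tau}$, as $\tau\to0$ and $\varepsilon/\tau\to0$,*
$$\frac{\mu_{R^S}-\mu}{\varepsilon^2\sqrt V}\to\frac{\sqrt{S[f]}}2,\qquad \frac{\mu-\mu_{R^A}}{\varepsilon^2\sqrt V}\to\frac{\sqrt{A[f]}}2 .$$
*Consequently, $(\mathrm{PAE}^S,\mathrm{PAE}^A)\to(S[f],A[f])$ as $\tau\to0$.*

**Proof:** By Lemma 2.2, $g/(2\tau^2)\to f^2$ boundedly, and locally uniformly in the interior of $T$. Therefore
$$\frac{\mathbf Eg}{2\tau^2}\to\mathbf Ef^2,\qquad \frac V{4\tau^4}\to K\mathbf Ef^4-(\mathbf Ef^2)^2,\qquad \frac{\bar g_{R^A}}{2\tau^2}\to1.$$
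The same lemma gives $\bar g_{R^S}=O(\varepsilon^2)=o(\tau^2)$. The last two terms of (6) are each at most $p^2=o(p\tau^2)$ in absolute value. Substitution into (6) completes the proof. ∎

## 4 Bounds on Pitman Asymptotic Efficiency

### 4.1 Monotone Maps in the Multiple Triangle Case

Direct integration gives
$$m_1(a):=\mathbf Ef_a^2=\frac{1+8a^3-3a^4}{6},\qquad m_2(a):=\mathbf Ef_a^4=\frac{1+24a^5-10a^6}{15}.$$
Write
$$S_K(a)=S[f_a]=\frac{64\,m_1^2}{Km_2-m_1^2},\qquad A_K(a)=A[f_a]=\frac{576(1-m_1)^2}{Km_2-m_1^2}.$$
For $K>1$, the endpoints of this curve are
$$S_K(0)=\frac{320}{12K-5},\quad A_K(0)=\frac{72000}{12K-5},\qquad S_K(1)=\frac{64}{K-1},\quad A_K(1)=0.$$

**Theorem 4.1. (The Efficiency Frontier)** *Suppose $K>1$.*

*(i) Every map has $\mathrm{PAE}^S\le64/(K-1)$.*

*(ii) For every monotone map, and for every proportional-edge map with $1\le r<\infty$, there is an $a\in[0,1]$ such that*
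$$\mathrm{PAE}^S\le S_K(a)\quad\text{and}\quad\mathrm{PAE}^A\le A_K(a).$$

*(iii) For every $a\in[0,1]$, the efficiencies of the monotone map $N_{f_a,\tau}$ converge to $(S_K(a),A_K(a))$ as $\tau\to0$.*

*(iv) The central similarity limit $A_K(0)$ is the supremum of $\mathrm{PAE}^A$ over monotone maps if and only if $K\ge5/2$.*

**Proof:** Part (i) follows from Lemma 3.1 and (1). Part (iii) is a case of Lemma 3.2.

For (ii), we use only (4) and continuity of $g$ at $M$. The Appendix verifies both for proportional-edge maps. By Lemma 3.1 and (7), it suffices to find $a$ with
$$\frac{64(\mathbf Eg)^2}{V}\le S_K(a),\qquad \frac{576(g(M)-\mathbf Eg)_+^2}{V}\le A_K(a). \tag{8}$$
If $g(M)\le\mathbf Eg$, take $a=1$. Otherwise let $\gamma=g/g(M)$. By (4), $\gamma\ge t^2$, so $\mathbf E\gamma\in[1/6,1)$. Choose $a$ with $m_1(a)=\mathbf E\gamma$. Then
$$\mathbf E\gamma^2-m_2(a)\ \ge\ 2\mathbf E\bigl[f_a^2(\gamma-f_a^2)\bigr]=2\mathbf E\bigl[(f_a^2-a^2)(\gamma-f_a^2)\bigr]\ \ge\ 0.$$
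Indeed, the last integrand vanishes where $t\le a$, and both its factors are nonnegative where $t>a$. Hence $V\ge g(M)^2(Km_2-m_1^2)$, which proves (8).

For (iv), note that $m_1'>0$ and $m_2'=2a^2m_1'$ on $(0,1)$. It follows that $A_K'(a)$ has the sign of
$$m_1-K\bigl(m_2+a^2(1-m_1)\bigr).$$
As $a\to0$, this tends to $1/6-K/15$, which is positive for $K<5/2$. For $K\ge5/2$ it is negative throughout $(0,1)$, because
$$m_2+a^2(1-m_1)-\tfrac25m_1=\tfrac1{30}a^2(25-16a+6a^2+8a^3-5a^4)>0.\qquad ∎$$

**Remark 4.2.** Convex regions alone do not bound the association efficiency, since $A[t^k]\to\infty$ as $k\to\infty$. □

### 4.2 Jointly Convex Maps

Joint convexity gives a bound for every configuration, including a single triangle. In one triangle, both classical families have $\mathrm{PAE}^S\to\infty$ and $\mathrm{PAE}^A\to0$ as the expansion parameter grows. Part (ii) below determines how much of this loss is necessary.

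**Theorem 4.3. (Optimality of Central Similarity)**

*(i) Let $K\ge1$. Every jointly convex map with $V>0$ satisfies*
$$\delta^A(\varepsilon)\le\frac{12\varepsilon^2}{(1-12\varepsilon^2)^2}\sqrt{\frac{125}{12K-5}}\qquad(\varepsilon\le\sqrt3/30).$$
*Hence $\mathrm{PAE}^A\le72000/(12K-5)$. Central similarity maps approach this value as $\tau\to0$.*

*(ii) Let $K=1$. Along any sequence of jointly convex maps with $\mathrm{PAE}^S\to\infty$, we have $\limsup\mathrm{PAE}^A\le4608$. Some such sequence has $\mathrm{PAE}^A\to4608$.*

The proof uses a classical single-crossing comparison, familiar from Berwald (1947) and from the star order in Barlow and Proschan (1975).

**Lemma 4.4.** *Let $\phi$ be continuous, nonnegative and strictly increasing on $[0,1]$. Let $D\ge0$ be bounded and measurable on $T$, with $D/\phi(\xi)$ nondecreasing along every ray from $M$. Then*
$$\mathbf ED^2\ge(\mathbf ED)^2\,\frac{\mathbf E\phi(\xi)^2}{(\mathbf E\phi(\xi))^2}.$$
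*The same holds conditionally on $\xi\le s$, for any $s\in(0,1]$.*

**Proof:** Condition on the ray $z$ and put $\beta=\mathbf E[D\mid z]/\mathbf E\phi$. The function $D-\beta\phi$ has conditional mean zero. It is nonpositive before some $\xi_0$ and nonnegative afterward. Thus
$$\mathbf E[D^2-\beta^2\phi^2\mid z]\ge2\beta\,\mathbf E[(\phi-\phi(\xi_0))(D-\beta\phi)\mid z]\ge0.$$
Average over $z$ and use $\mathbf E\beta^2\ge(\mathbf E\beta)^2$. Conditioning on $\xi\le s$ preserves the independence of $\xi$ and $z$, so the same argument applies. ∎

**Proof of Theorem 4.3:** (i) Let $F$ be either $|N(\cdot)|$ or $|\Gamma(\cdot)|$. The sections of $\mathcal A$ are nonempty, so the Brunn–Minkowski inequality shows that $\sqrt F$ is concave on $T$. By symmetry, its maximum is at $M$. Thus $k_F=1-\sqrt{F/F(M)}$ is convex, takes values in $[0,1]$, and vanishes at $M$. With $\phi(s)=2s-s^2$, we have
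$$D:=g(M)-g=\sum_F F(M)\,\phi(k_F).$$

Restrict $k=k_F$ to a ray, parametrized by $\xi$, and take $0<s<s'\le1$. Convexity gives $\kappa:=k(s')/s'\le1$ and $k(s)\le\kappa s$. Therefore
$$\frac{\phi(k(s))}{\phi(s)}\le\kappa\frac{2-\kappa s}{2-s}\le\kappa\frac{2-\kappa s'}{2-s'}=\frac{\phi(k(s'))}{\phi(s')}.$$
So Lemma 4.4 applies to $D$. The variable $\phi(\xi)=1-t^2$ has mean $5/6$ and variance $7/180$. Writing $b=\mathbf ED=g(M)-\mathbf Eg$, we obtain
$$\mathbf{Var}[g]\ge7b^2/125. \tag{9}$$
Inequality (4) gives $\mathbf Eg\ge b/5$. Hence
$$V=K\,\mathbf{Var}[g]+(K-1)(\mathbf Eg)^2\ge(12K-5)b^2/125.$$
Since $\bar g_{R^A}\le g(M)$, Lemma 3.1 gives the stated bound. Lemma 3.2 with $f=t$ gives sharpness.

(ii) By Lemma 3.1 and (9), $\mathrm{PAE}^S\to\infty$ implies $b/\mu\to0$. Since $\mathbf EF=\mu$,
$$\mathbf Ek_F\le\mathbf E\phi(k_F)=1-\mu/F(M)\le b/\mu\to0.$$
Fix $\eta\in(0,1)$ and let $B=\{t\ge\eta\}$. For $x\in B$, the triangle $x+\eta(T-M)$ lies in $T$ and has center of mass $x$. Jensen's inequality gives $k_F(x)\le\eta^{-2}\mathbf Ek_F$.

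Thus $D=(1+o(1))\widetilde D$ uniformly on $B$, where $\widetilde D=2\sum_FF(M)k_F$. This function is convex and vanishes at $M$, so Lemma 4.4 applies to it on $B$ with $\phi(s)=s$. The moment ratio is then $9/8$. On $T\setminus B$, whose area is at most $2\eta$, we use Cauchy–Schwarz. Together these give
$$b\le\bigl(\sqrt{8/9}+\sqrt{2\eta}+o(1)\bigr)\sqrt{\mathbf ED^2}.$$
Let $\eta\to0$ and use $V=\mathbf ED^2-b^2$. We get $\limsup b^2/V\le8$, and (7) gives the bound $576\cdot8=4608$.

For sharpness, take the concave function $f=1-s\xi$ and let $s\downarrow0$. Then $S[f]\to\infty$ and
$$A[f]\to576(\mathbf E\xi)^2/\mathbf{Var}[\xi]=4608.$$
Apply Lemma 3.2, choosing $\tau$ sufficiently small for each $s$. ∎

**Remark 4.5.** Part (i) does not extend to all proportional-edge maps with $r<2$. For $K=1$ and $r=1$, the formulas of Ceyhan (2010) give second derivative $-22/9$ and variance $18/58320$. (The text there evaluates the latter as $34/58320$.) Hence $\mathrm{PAE}^A=19360>72000/7$. □

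## 5 Asymptotic Power When the Map Depends on the Sample Size

Pitman efficiency holds the map fixed. We now allow a different map for every $n$, and usually suppress this dependence in $\mu$ and $V$.

We use the normal limit theorem of Jammalamadaka and Janson (1986, Theorem 2.1). Let $U_n=\sum_{i<k}\psi_n(X_i,X_k)$, where the $X_i$ are iid and the kernels are bounded and symmetric. Let $s_n^2=\mathbf{Var}[U_n]$. If
$$\sup|\psi_n|=o(s_n)\quad\text{and}\quad\sup_x\mathbf E|\psi_n(x,X_2)|=o(s_n/n),$$
then $(U_n-\mathbf EU_n)/s_n$ converges in law to $\mathcal N(0,1)$.

To compare the hypotheses, start with a null sample. Replace each point lying in $R$ by an independent uniform point outside $R$ in the same triangle. The resulting sample $X_1',\dots,X_n'$ follows the alternative. Let $\rho_n'$ be its relative density, and put $\Delta_n=\rho_n'-\rho_n$.

**Lemma 5.1.** *For monotone maps,*
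$$P(\Delta_n\ne0)\le Cn^2p\mu,\qquad \mathbf{Var}[\Delta_n]\le Cp\Bigl(\frac{\mu^2}{n}+\frac{\mu}{n^2}\Bigr).$$
*If $n^2\sigma_n\to\infty$ and $n\sigma_n/\mu\to\infty$, then $(\rho_n-W\mu)/\sigma_n$ is asymptotically standard normal under $H_o$.*

**Proof:** Lemma 2.1 gives $\mathbf E[h_{12}+h_{12}'\mid X_1,X_1']\le C\mu$. The difference $d=h'_{12}-h_{12}$ vanishes unless one of the two points was replaced. Hence $\mathbf E|d|\le Cp\mu$, and a union bound proves the first claim.

Also $\mathbf Ed^2\le Cp\mu$ and
$$\mathbf E\bigl[(\mathbf E[d\mid X_1,X_1'])^2\bigr]\le C\mu\,\mathbf E|d|\le Cp\mu^2.$$
The variance formula for $U$-statistics gives the second claim. The last claim is the theorem just quoted, with $s_n=n(n-1)\sigma_n$. ∎

### 5.1 The Multiple Triangle Case

Let $\Phi$ be the standard normal distribution function. Fix $\alpha\in(0,1)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 5.2. (The Power Envelope)** *Let $K>1$ and $\sqrt n\,\varepsilon_n^2\to\theta\in(0,\infty)$. Take any sequence of monotone maps. Reject for large $\rho_n$ against $H^S_{\varepsilon_n}$ and for small $\rho_n$ against $H^A_{\varepsilon_n}$, using nonrandom critical values that give each test size at most $\alpha+o(1)$.*

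*(i) For every limit point $(\pi^S,\pi^A)$ of the pair of powers, there is an $a\in[0,1]$ with*
$$\pi^S\le\Phi\Bigl(\tfrac\theta2\sqrt{S_K(a)}-z_\alpha\Bigr),\qquad \pi^A\le\Phi\Bigl(\tfrac\theta2\sqrt{A_K(a)}-z_\alpha\Bigr).$$
*If the maps are jointly convex, the second inequality also holds with $a=0$.*

*(ii) For each $a$, the maps $N_{f_a,\tau_n}$ with $\tau_n=n^{-1/8}$ attain both bounds with normal critical values.*

**Proof:** We may pass to subsequences. If $n^2\mu$ is bounded, Lemma 5.1 shows that both limiting powers are at most $\alpha$, and (i) holds.

Suppose instead that $n^2\mu\to\infty$. Since $h_{12}$ is integer valued, $\mathbf{Var}[h_{12}]\ge2W\mu-4W^2\mu^2$. With (1) and (2), this gives
$$\sigma_n^2\ge c(\mu^2/n+\mu/n^2)$$
for large $n$. By Lemma 5.1, the null statistic is asymptotically normal and $\Delta_n=\mathbf E\Delta_n+o_P(\sigma_n)$. By (2), the power of either test is therefore at most
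$$\Phi\bigl(\sqrt n\,\delta(\varepsilon_n)-z_\alpha\bigr)+o(1).$$

Choose $a_n$ as in (8), and pass to a subsequence on which $a_n\to a$. Lemma 2.1 and (1) give
$$|\bar g_{R^A}-g(M)|\le C\mu\varepsilon_n=o(\sqrt V).$$
Lemma 3.1 now yields both bounds in (i). For jointly convex maps, use Theorem 4.3(i).

For (ii), we have $\mu\asymp\tau_n^2$ and $V\asymp\tau_n^4$. Since $n\tau_n^2\to\infty$, equation (2) gives $\sigma_n^2\sim W^2V/n$. Since $\varepsilon_n/\tau_n\to0$, Lemma 3.2 gives the required limits of $\mathbf E\Delta_n/\sigma_n$. ∎

### 5.2 The One Triangle Case

Here $W=K=1$ and $V=\mathbf{Var}[g]$. As $a\uparrow1$, we have $1-m_1\asymp1-a$ and $m_2-m_1^2\asymp(1-a)^4$. Thus $S_1(a)$ and $A_1(a)$ both diverge, and the question becomes one of rates.

Let $\mathcal M$ be the class of monotone maps with convex regions and $0<\mu<1$. Lemma 5.4 below shows that they all have $V>0$. The usual test statistic is
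$$Z_n=\sqrt n(\rho_n-\mu)/\sqrt V.$$
We write $P_o$ and $P_A$ for probabilities under $H_o$ and $H^A_{\varepsilon_n}$.

**Theorem 5.3. (The Detection Scale for Association)** *In one triangle, the following hold.*

*(i) For all sufficiently small $\varepsilon$,*
$$c\,\varepsilon^{16/9}\le\sup_{\mathcal M}\delta^A(\varepsilon)\le C\varepsilon^{16/9}.$$

*(ii) Suppose $n^{9/32}\varepsilon_n\to0$. For any sequence of maps in $\mathcal M$, any numbers $u_n$, and any $\eta>0$,*
$$P_A(\rho_n<u_n)\le P_o\bigl(\rho_n<u_n+\eta\sqrt{V/n}\bigr)+o(1).$$
*If $\limsup\mu<1$, this also holds with $\eta=0$. In all cases, if $Z_n$ is asymptotically standard normal under $H_o$, the test $Z_n<-z_\alpha$ has power at most $\alpha+o(1)$.*

*(iii) Suppose $\varepsilon_n\to0$ and $n^{9/32}\varepsilon_n\to\infty$. Put $p=12\varepsilon_n^2$ and use $N_{f_a,\tau}$ with $a=1-p^{1/9}$ and $\tau=p^{4/9}$. Then the test $Z_n<-z_\alpha$ has size tending to $\alpha$ and power tending to one.*

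The main obstruction is that $g$ cannot be too close to constant. Let
$$\ell=\sup\{\|y-x\|:(x,y)\in\mathcal A\}$$
be the range of the map.

**Lemma 5.4. (Boundary Effects)** *For a map in $\mathcal M$:*

*(i) $N(x)$ contains the disc about $x$ of radius $t(x)\ell/12$. In particular, $c\ell^2\le\mu\le C\ell^2$.*

*(ii) If $\ell\le1/400$, then $V\ge c\mu^2\ell$.*

*(iii) If $\ell\ge\ell_0>0$, then $V\ge c(\ell_0)(1-\mu)^2$, where $c(\ell_0)>0$.*

**Proof:** (i) Choose an arc with $\|y-x\|\ge\ell/2$. Since $M\ge x/3$, Lemma 2.1 puts $(y-x)/3$ in $N(M)-M$. By symmetry and convexity, this set contains the equilateral triangle spanned by the cyclic shifts of that vector. Its inradius is at least $\ell/12$. For a general point $x$, apply Lemma 2.1 with $x\ge t(x)M$. The upper bound on $\mu$ follows from the definition of $\ell$.

(ii) Put $e=(1/2,1/2,0)$. For a constant $\kappa\in(0,1]$ to be chosen, let
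$$Q=\{x\in T:\|x-e\|\le\tfrac1{100},\ x_3\le\kappa\ell\},$$
$$Q'=\{x'\in T:\|x'-e\|\le\tfrac1{100},\ x_3'\ge\tfrac1{200}\}.$$
Then $|Q|\ge c\kappa\ell$ and $|Q'|\ge c$. Fix $x\in Q$ and $x'\in Q'$. Every $y\in T$ within distance $\ell$ of $x$ satisfies $x'\ge0.9\,y$.

Put $U=N(x)-x$ and $U'=x-\Gamma(x)$. Each vector in $U\cup U'$ is the displacement along an arc whose endpoints are both within $\ell$ of $x$. By Lemma 2.1(i), we can shrink this arc by the factor $0.9$ and place either its tail or its head at $x'$. Hence $0.9(U\cup U')$ lies in both $N(x')-x'$ and $x'-\Gamma(x')$. This gives
$$1.62\,|U\cup U'|\le g(x').$$

On the other hand, every $z\in U\cap U'$ has $|z_3|\le\kappa\ell$ and $\|z\|\le\ell$. Therefore
$$g(x)=|U\cup U'|+|U\cap U'|\le g(x')/1.62+C\kappa\ell^2.$$
By (i), $g(x')\ge c\ell^2$. For a small absolute constant $\kappa$, we obtain $g(x')-g(x)\ge c\ell^2$. Consequently,
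$$V=\tfrac12\iint(g(x)-g(x'))^2\,dx\,dx'\ge c|Q||Q'|\ell^4\ge c\mu^2\ell.$$

(iii) By (i), there is a $\lambda_0\in(0,1/2]$, depending only on $\ell_0$, such that all pairs of points in $\{\xi\le\lambda_0\}$ are arcs.

Use polar coordinates on $T^2$ about $(M,M)$. The radial variable $\zeta=\max(\xi(x),\xi(y))$ is independent of the ray and has distribution function $s^4$. By (3), the non-arcs on each ray form a terminal interval, possibly empty, starting no earlier than $\lambda_0$. Thus, for $\lambda\in[\lambda_0,1]$, the non-arcs with $\zeta>\lambda$ have measure at least
$$\frac{1-\lambda^4}{1-\lambda_0^4}(1-\mu).$$

Put $q=\lambda_0^4$, $\lambda=\sqrt{1-q}$ and $B=\{\xi>\lambda\}$, so that $|B|=q$. Each of these non-arcs has an endpoint in $B$. Hence
$$\int_B(2-g)\ge\frac{q(2-q)}{1-q}(1-\mu)\ge(2q+q^2)(1-\mu).$$
Since $\mathbf E(2-g)=2(1-\mu)$, this says that $\int_B(\mathbf Eg-g)\ge q^2(1-\mu)$. Cauchy–Schwarz gives $V\ge q^3(1-\mu)^2$. ∎

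**Proof of Theorem 5.3:** Write $R=R^A$, and note that $\varepsilon^{16/9}\asymp p^{8/9}$. Let $\ell_0\le1/400$ be a small absolute constant, chosen below.

*Upper bound in (i).* Suppose first that $\ell\ge\ell_0$. Counting non-arcs gives $1-\mu_R\le(1-\mu)/(1-p)^2$. Thus $\mu-\mu_R\le Cp(1-\mu)$, and Lemma 5.4(iii) gives $\delta^A\le Cp$.

Now suppose $\ell<\ell_0$. For $x\in R$, the region $N(x)$ contains the disc of radius $\ell/24$ about $x$. Shrinking $R$ toward $x$ shows that $|N(x)\cap R|\ge c\min(p,\ell^2)$. Hence
$$|\mathcal A\cap R^2|\ge cp\min(p,\ell^2).$$
Choose $\ell_0$ so that, for small $p$, the term $p^2\mu\le Cp^2\ell^2$ is at most half of this lower bound. With $\beta=(\bar g_R-\mathbf Eg)/\mu$, equation (6) gives
$$(1-p)^2(\mu-\mu_R)\le p\mu\bigl(\beta-c\min(1,p/\ell^2)\bigr).$$
We may assume $\delta^A>0$. Then
$$\beta\ge c\min(1,p/\ell^2),\qquad \delta^A\le2p\beta\mu/\sqrt V. \tag{10}$$

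If $\beta\le p^{1/9}$ and $p$ is small, (10) forces $\ell\ge c(p/\beta)^{1/2}$. Lemma 5.4(ii) then gives
$$\delta^A\le Cp\beta\ell^{-1/2}\le Cp^{3/4}\beta^{5/4}\le Cp^{8/9}.$$

If $\beta>p^{1/9}$, we use Lemma 2.1(ii). It gives $\beta\le108$ and $|\bar g_R-g(M)|\le C\mu\sqrt p$. For small $p$, it follows that $g-\mathbf Eg\ge\beta\mu/2$ on a disc of radius $c\beta$ about $M$. Hence $V\ge c\mu^2\beta^4$, and
$$\delta^A\le Cp/\beta\le Cp^{8/9}.$$

*Lower bound in (i).* Put $v=p^{1/9}$, $a=1-v$ and $\tau=v^4$. For the map $N_{f_a,\tau}$, let $\gamma=g/(2\tau^2)\in[0,1]$. For small $p$, Lemma 2.2 gives the following description.

- On $\{4\tau\le t\le a-2\tau\}$, we have $\gamma=a^2$.
- On $\{t>a-2\tau\}$, which has area $O(v^2)$, we have $0\le\gamma-a^2\le2v$.
- The remaining set $\{t<4\tau\}$ has area at most $8v^4$.

Thus $\mathbf{Var}[\gamma]\le Cv^4$ and $\mathbf E\gamma\le a^2+Cv^3$. On $R$, we have
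$$\gamma\ge(1-2\sqrt p-2\tau)^2\ge1-Cv^4.$$
So the average of $\gamma$ over $R$ exceeds $\mathbf E\gamma$ by at least $v$. By (6),
$$\mu-\mu_R\ge2\tau^2vp-p^2=p^2,\qquad \sqrt V\le C\tau^2v^2=Cp^{10/9}.$$
This proves $\delta^A\ge cp^{8/9}$.

*Part (ii).* Here $p=o(n^{-9/16})$, and (i) gives $\sqrt n\,\delta^A\to0$. We again pass to subsequences.

Suppose $\ell<\ell_0$. If $n^2\mu$ is bounded, then $P(\Delta_n\neq0)\to0$ and the claim holds with $\eta=0$. If $n^2\mu\to\infty$, use (2), Lemma 5.4, and the bound $\mathbf{Var}[h_{12}]\ge2\mu-4\mu^2\ge\mu$. They give
$$\sigma_n^2\ge c\Bigl(\frac{\mu^{5/2}}n+\frac\mu{n^2}\Bigr)\ge c\mu^2n^{-4/3}, \tag{11}$$
where the last step is the weighted arithmetic–geometric mean inequality. Lemma 5.1 now gives null normality. Since $pn^{1/3}\to0$, it also gives $\mathbf{Var}[\Delta_n]=o(\sigma_n^2)$. Finally, $\mathbf E\Delta_n/\sigma_n\ge-\sqrt n\,\delta^A$, and the right side tends to zero. The limit law is continuous, so the claim holds with $\eta=0$.

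Suppose $\ell\ge\ell_0$. An arc lost in the coupling becomes a non-arc with a replaced endpoint. Each $X_i'$ is independent of whether it was replaced, so Lemma 5.4(iii) gives
$$\mathbf E(-\Delta_n)_+\le2p(1-\mu_R)\le Cp\sqrt V=o\bigl(\sqrt{V/n}\bigr).$$
Markov's inequality proves the claim for every $\eta>0$. If $\limsup\mu<1$, then $V$ is bounded away from zero. Lemma 5.1 gives null normality, and we may let $\eta\to0$.

The assertion about $Z_n$ follows by taking $u_n=\mu-z_\alpha\sqrt{V/n}$ and letting $\eta\to0$.

*Part (iii).* These are the maps used for the lower bound in (i). They have $\mu\asymp p^{8/9}$ and, by Lemma 5.4 and the bound above, $V\asymp p^{20/9}$. Since $np^{16/9}\to\infty$, equation (2) gives $\sigma_n^2\sim V/n$.

Lemma 5.1 and (11) show that $Z_n$ is asymptotically standard normal under $H_o$. Lemma 5.1 also gives $\mathbf{Var}[\Delta_n]=o(V/n)$, because $p\mu^2\asymp p^{25/9}$. Finally,
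$$\frac{\mathbf E\Delta_n}{\sqrt{V/n}}=-\sqrt n\,\delta^A\le-c\sqrt n\,p^{8/9}\to-\infty.\qquad ∎$$

## 6 Example Configuration

Ceyhan (2010) evaluates the efficiencies for ten reference points forming thirteen triangles. His formulas give $16/(K-1)$ as the common large-parameter limit of the two segregation PAEs. The reported value $139.34$ therefore corresponds to $K\approx1.1148$. As a check, this gives $S_K(0)\approx38.2$ and $A_K(0)\approx8594$, in agreement with his central similarity limits.

The table evaluates our formulas at this $K$, to three significant digits.

| Map | $\mathrm{PAE}^S$ | $\mathrm{PAE}^A$ |
|---|---:|---:|
| Either classical family, parameter $\to\infty$ | 139 | 0 |
| Central similarity, $\tau\to0$ | 38.2 | 8590 |
| Hybrid, $a=0.455$, $\tau\to0$ | 161 | 10500 |
| Hybrid, $a=0.5$, $\tau\to0$ | 215 | 10300 |
| Hybrid, $a=0.6$, $\tau\to0$ | 369 | 8140 |
| Hybrid, $a=1$, $\tau\to0$ | 557 | 0 |

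The first two rows contain the best value reported against each alternative. A single hybrid, with $a=1/2$ and sufficiently small $\tau$, exceeds both at once.

For this configuration, the best reported segregation efficiency can be multiplied by any factor below four, and by no factor above four. Numerical maximization of $A_K$ shows that monotone maps can improve the association efficiency by about 22% at most. Jointly convex maps cannot improve it at all.

## 7 Discussion

Monotonicity places a cone under the square root of the degree function. When the triangle areas are unequal, this constraint alone determines the efficiency frontier. Joint convexity also rules out the floor used in the hybrid maps, which leaves central similarity optimal against association.

In one triangle, three effects compete. A higher peak of the degree function at $M$ must also be wider, which adds variance. Long arcs add variance near the boundary. With very short arcs, removing a central hole increases the arc density instead of decreasing it. Their balance gives the exponent $9/32$.

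By comparison, the test that rejects when $R^A$ contains no observation has size $(1-12\varepsilon^2)^n$ and power one. It succeeds whenever $\varepsilon\sqrt n\to\infty$. A polynomial gap therefore remains between this test and every normally calibrated lower-tail test from $\mathcal M$.

Our results concern one-sided tests and fixed reference points. The extremal maps have small regions and may need large samples; we have not studied their finite sample performance. We have also not determined the full efficiency frontier within the jointly convex class, or whether $\eta$ can be removed from Theorem 5.3(ii) when $\mu\to1$.

## Appendix: Inequality (4) for Proportional-Edge Maps

Let $1\le r<\infty$. We have $|N(x)|=\min\{1,r(1-\max_ix_i)\}^2$ and $1-\max_ix_i\ge2t(x)/3$. Hence $|N(x)|\ge t(x)^2|N(M)|$.

For the in-degree, put $s_i=(1-y_i)/r$. The average of the $s_i$ is $s_0=2/(3r)$. Summing over the three vertex regions gives $|\Gamma(y)|=\sum_iG(s_i)$, where
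$$G(s)=\begin{cases}1/3-s^2,&0\le s\le1/2,\\ 3(2/3-s)_+^2,&1/2\le s\le1.\end{cases}$$
In particular, $g$ is continuous. It remains to prove $|\Gamma(y)|\ge t(y)^2|\Gamma(M)|$.

*Case $r\le6/5$.* Here $d=2/3-s_0\in[0,1/9]$, so $|\Gamma(M)|=9d^2\le1/9$. If some $s_i<1/3$, then $|\Gamma(y)|\ge G(1/3)=2/9$, which suffices.

Otherwise all $s_i$ lie in $[1/3,1]$. On this interval, $G$ lies above its tangent at $s_0$. On $[1/2,1]$ this follows from convexity. On $[1/3,1/2]$ the function is concave, so it remains only to check the point $1/3$. There the tangent equals $2d-3d^2\le2/9=G(1/3)$. Summing the three tangent inequalities gives $|\Gamma(y)|\ge|\Gamma(M)|$.

*Case $r\ge6/5$.* Define $\psi=\sqrt G$ on $[0,1/2]$ and $\psi(s)=\sqrt3(2/3-s)$ on $[1/2,1]$. Then $\psi$ is concave and $G=\psi_+^2$.

The function $\Psi(y)=\sum_i\psi(s_i)$ is concave on $T$. At each vertex it equals $\sqrt3(5/3-2/r)\ge0$, so it is nonnegative on $T$. Concavity along rays from $M$ then gives $\Psi(y)\ge t(y)\Psi(M)$. By Cauchy–Schwarz,
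$$|\Gamma(y)|\ge\Psi(y)^2/3\ge t(y)^2\Psi(M)^2/3=t(y)^2|\Gamma(M)|.\qquad ∎$$
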